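\documentclass[12pt]{amsproc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathfrak p}
\newcommand{\weak}{\trianglerighteq}
\newcommand{\strong}{\vartriangleright}
\title[Finite euclidean embeddings]{Finite euclidean embeddings for semialgebraic monotone orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\succ$ be a semialgebraic, continuous, monotone strict partial order on $\R^n$ which embeds continuously in $\R^I$ for some index set $I$. We prove that the standard examples of Dushnik and Miller are the only obstruction to finite dimension. If $\succ$ contains arbitrarily large standard examples, then every embedding, continuous or not, needs continuum many coordinates. Otherwise $\succ$ has finite order dimension, its closure is represented by finitely many upper semicontinuous semialgebraic functions, and there is a single $N$ such that every compact subset of $\R^n$ embeds continuously in $\R^N$. Which case occurs can be decided from a defining formula with rational coefficients. The restriction to compact subsets cannot be removed in general, but it can be removed for quasi-linear orders.
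\end{abstract}

\maketitle

\section{Existence of a finite representation}

In the model of justifiable preferences studied by Nishimura and Ok~\cite{no}, an agent strictly prefers one alternative to another when all of his criteria agree:
\begin{align}\label{embed}
x\succ y\quad\iff\quad v_i(x)>v_i(y)\ \text{ for all } i\in I.
\end{align}
As in Carr~\cite{carr}, we call such a family $(v_i)_{i\in I}$ an \textit{embedding} in $\R^I$. That paper asks when the $v_i$ can be chosen continuous, and how the least size of $I$ compares with the order dimension of Dushnik and Miller~\cite{dm}. We will be concerned with the second question, and above all with when $I$ can be finite. In that case the agent behaves like a finite committee.

The problem of finite representation goes back to Ok~\cite{ok02}; see also Evren and Ok~\cite{evren}. The known sufficient conditions, including the recent ones in~\cite{ok26}, bound the width of the order or of an associated poset, and so exclude even the coordinatewise order of $\R^2$. Sprumont~\cite{sprumont} treats regular orders with two utilities. The characterizations of Qi~\cite{qi} and Candeal~\cite{candeal} allow more utilities, but they are not criteria by forbidden suborders.

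There is one obvious forbidden suborder. A \textit{standard example} consists of points $x_\alpha,y_\alpha$, for $\alpha$ in some index set, such that
\begin{align*}
x_\alpha\succ y_\beta\quad\iff\quad\alpha\neq\beta.
\end{align*}
Its \textit{size} is the cardinality of the index set. An embedding needs for each $\alpha$ a coordinate with $v(x_\alpha)\leq v(y_\alpha)$. No coordinate serves two indices, since then
\begin{align}\label{cycle}
v(x_\alpha)\leq v(y_\alpha)<v(x_\beta)\leq v(y_\beta)<v(x_\alpha).
\end{align}
In general there are other obstructions~\cite{brt}. That there are no others is known for special classes of posets, such as those with planar cover graphs~\cite{planar}. We prove it for the semialgebraic monotone orders on a commodity space which admit a continuous embedding at all. This section produces finitely many semicontinuous functions. The next section replaces them, on compact sets, by boundedly many continuous ones, and ends with the main theorem.

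\begin{define}
An \textit{order} on $X=\R^n$ is an irreflexive transitive relation $\succ$. It is \textit{continuous} if it is open in $X\times X$, and \textit{semialgebraic} if it is a semialgebraic subset of $X\times X$. It is \textit{monotone} if there is a vector $e$ such that
\begin{itemize}
\item $x+te\succ x$ for all $x$ and all $t>0$, and
\item for all $x,y$ there is a $t$ with $x+te\succ y\succ x-te$.
\end{itemize}
We write $\succsim$ for the closure of $\succ$. The order is \textit{regular} if each of $x\succsim y\succ z$ and $x\succ y\succsim z$ implies $x\succ z$. A \textit{utility} is a real function $v$ such that $x\succ y$ implies $v(x)>v(y)$.
\end{define}

If more of every good is always better, then the order is monotone with $e=(1,\dots,1)$. Such orders on the open positive orthant are covered too, by applying $t\mapsto t-1/t$ to each coordinate. After a linear change of coordinates we take $e$ to be the first basis vector. We write points as $(t,p)\in\R\times\R^{n-1}$ and abbreviate $x+te$ to $x+t$.

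Regularity says exactly that some continuous embedding exists. This is not automatic, contrary to \cite[Theorem~1]{carr} (see Example~\ref{irregular}), and we use none of the results of that paper.

\begin{lem}\label{basic}
A continuous monotone order has a continuous embedding in some $\R^I$ if and only if it is regular. In that case $\succsim$ is a preorder, and there is a continuous $g:X\times\R^{n-1}\to\R$ with
\begin{align*}
x\succsim(s,q)\iff g(x,q)\geq s,\qquad x\succ(s,q)\iff g(x,q)>s.
\end{align*}
The functions $g(\cdot,q)$ form a continuous embedding.
\end{lem}

\begin{proof}
If \eqref{embed} holds with continuous $v_i$, then $x\succsim y$ implies $v_i(x)\geq v_i(y)$ for all $i$, which gives regularity. Conversely, let $\succ$ be regular. Then $x\succsim y$ if and only if $x+t\succ y$ for all $t>0$, so $\succsim$ is a preorder. The set of $s$ with $x\succsim(s,q)$ is a closed ray $(-\infty,g(x,q)]$. Regularity and openness give the second equivalence. The set $\{g\geq s\}$ is closed and $\{g>s\}$ is open, so $g$ is continuous.

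If $x\succ x'$ then $x\succ(g(x',q),q)$, so each $g(\cdot,q)$ is a utility. If $y=(s,q)$ and $x\not\succ y$, then $g(x,q)\leq s=g(y,q)$.
\end{proof}

For the rest of this section and the next, $\succ$ is semialgebraic, continuous, monotone and regular. An example is the order \eqref{embed} given by a compact semialgebraic set $I$ and a continuous semialgebraic function $(i,x)\mapsto v_i(x)$ which strictly increases when all goods do. We put
\begin{align*}
[x]_q=(g(x,q),q).
\end{align*}
Thus $x\succsim[x]_q$, and $x'\succ[x]_q$ if and only if $g(x',q)>g(x,q)$. A \textit{standard curve} is a standard example indexed by an open interval, with $x_\alpha$ and $y_\alpha$ depending semialgebraically on $\alpha$.

We use freely the basic facts of semialgebraic geometry~\cite{bcr}: elimination of quantifiers, cylindrical decomposition, semialgebraic choice, dimension theory, and the analyticity of a semialgebraic function on a dense open set. The next lemma is a weak substitute for a decomposition into the monotone cells of Basu, Gabrielov and Vorobjov. The surgery on paths is in the spirit of \cite[Lemma~1]{bgv}.

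\begin{lem}\label{paths}
Let $f_1,\dots,f_d$ be semialgebraic functions on a semialgebraic set $S$. There is a finite semialgebraic partition of $S$ such that any two points of one piece are joined by a semialgebraic path in $S$ along which every $f_i$ is continuous and weakly monotone.
\end{lem}

\begin{proof}
We prove more by induction on $d$. Given also a semialgebraic map $h:S\to\R^l$, we find a partition such that two points of one piece with the same value of $h$ are joined by such a path on which $h$ is constant. For $d=0$, take a cylindrical decomposition of the graph of $h$ with the coordinates of $h$ first. The fibers of a cell are cells, so they are semialgebraically path connected.

For $d>0$, apply the inductive hypothesis to $f_1,\dots,f_{d-1}$ and the map $(h,f_d)$. Refine the resulting partition so that $f_d$ is continuous on each piece $S'$. Now apply the inductive hypothesis again on each $S'$, with the map $h$. Two points of a final piece with the same value of $h$ are joined by a path $\gamma:[0,1]\to S'$ which has all the required properties, except that $\varphi=f_d\circ\gamma$ may not be monotone.

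Say $\varphi(0)\leq\varphi(1)$, and put $\psi(\tau)=\min\{\varphi(1),\max_{[0,\tau]}\varphi\}$. This function is continuous and nondecreasing, and it agrees with $\varphi$ at $0$ and $1$. The set $\{\psi\neq\varphi\}$ is a finite union of open intervals, on each of which $\psi$ is constant. The two ends of the corresponding arc of $\gamma$ lie in $S'$ and have the same value of $(h,f_d)$. Replace the arc by a path in $S$ on which $(h,f_d)$ is constant and $f_1,\dots,f_{d-1}$ are continuous and monotone. After these replacements, $f_d$ equals $\psi$ along the path.
\end{proof}

The absence of standard curves enters only through the following observation.

\begin{lem}\label{valley}
Suppose there is no standard curve, and let $\gamma$ be a semialgebraic path in $X$. Only finitely many interior parameters $\tau$ are a strict local minimum point of $g(\gamma(\cdot),q)$ for some $q$.
\end{lem}

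\begin{proof}
Otherwise these parameters contain an interval $J$. Choose semialgebraic $q(\tau)$ and $\delta(\tau)>0$ on $J$ such that
\begin{align*}
g(\gamma(\sigma),q(\tau))>g(\gamma(\tau),q(\tau))\quad\text{for }0<|\sigma-\tau|<\delta(\tau).
\end{align*}
Shrink $J$ so that $\delta$ is continuous, and then so that $\delta$ exceeds the length of $J$. Then $x_\tau=\gamma(\tau)$ and $y_\tau=[\gamma(\tau)]_{q(\tau)}$ form a standard curve.
\end{proof}

We next show that at a generic bundle only finitely many systems of marginal rates of substitution occur.

\begin{lem}\label{rates}
Suppose there is no standard curve. Then there are a dense open semialgebraic set $X_0\subset X$, a finite set $\mathcal A$ of analytic semialgebraic functions on $X_0$, and an open semialgebraic set $\Omega\subset X_0\times\R^{n-1}$ with the following properties.
\begin{enumerate}[(i)]
\item For each $x\in X_0$, the set $\{q:(x,q)\in\Omega\}$ is dense.
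\item On $\Omega$, the function $g$ is analytic and $d_xg(e)>0$.
\item At each $(x,q)\in\Omega$, the covector $d_xg$ is a positive multiple of $da(x)$ for some $a\in\mathcal A$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $g$ strictly increases in the direction $e$, (ii) holds on a dense open semialgebraic set. Take a cylindrical decomposition of $X\times\R^{n-1}$ adapted to this set. Let $D$ be an open cell, lying over the open cell $P\subset X$, and put $\omega=d_xg/d_xg(e)$ on $D$.

We claim that $\omega$ does not depend on $q$. Otherwise there are $(x,q)\in D$ and vectors $\xi,\eta$ such that the derivative of $\omega(\xi)$ with respect to $q$ in the direction $\eta$ is nonzero. As $\omega(e)=1$, we may add a multiple of $e$ to $\xi$ and assume that $\omega(\xi)=0$ at $(x,q)$. Put
\begin{align*}
h(\tau,\sigma)=g(x+\tau\xi+L\tau^2e,\ q+\sigma\eta).
\end{align*}
At the origin, $h_\tau=0$ and $h_{\tau\sigma}\neq0$, and $h_{\tau\tau}>0$ if $L$ is large. By the implicit function theorem, $h(\cdot,\sigma)$ has a strict local minimum at a point which moves with $\sigma$. This contradicts Lemma~\ref{valley}. So $\omega$ is locally constant in $q$, and the claim follows because the fibers of $D$ are connected.

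Thus $\ker\omega$ defines a foliation of $P$. The germ at $x$ of the leaf through $x$ is that of a level set of $g(\cdot,q)$, for any $q$ with $(x,q)\in D$. These level sets form a semialgebraic family of sets with empty interior. Hence there is an $m$ such that each lies in the zero set of a nonzero polynomial of degree at most $m$.

In the space of polynomials of degree at most $m$, let $\Pi(x)$ be the matrix of the orthogonal projection onto those which vanish on the germ of the leaf at $x$. The map $\Pi$ is semialgebraic. It is locally constant along leaves, because the leaves are analytic. It is not constant on any open set, since a nonzero polynomial in its range would vanish on that set. So on a dense open semialgebraic subset of $P$, the map $\Pi$ is analytic and $d\Pi\neq0$. At each point of this subset some entry $a$ of $\Pi$ has $da\neq0$, and $da$ vanishes on $\ker\omega$. Hence $\omega$ is a positive multiple of $da$ or of $-da$.

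Let $X_0$ consist of the points of open cells $P$ which lie in this subset for every $D$ over $P$. Let $\Omega$ be the part of the union of the open cells $D$ which lies over $X_0$. Let $\mathcal A$ consist of the entries of all the maps $\Pi$ and their negatives, extended by zero outside the corresponding $P$.
\end{proof}

\begin{thm}\label{semi}
Let $\succ$ be a semialgebraic, continuous, monotone, regular order on $\R^n$ with no standard curve. Then there are finitely many bounded, upper semicontinuous, semialgebraic functions $u_1,\dots,u_k$ such that
\begin{align}\label{multi}
x\succsim y\quad\iff\quad u_i(x)\geq u_i(y)\ \text{ for all } i.
\end{align}
\end{thm}

\begin{proof}
For $x\in X_0$, let $\Sigma(x)$ be the set of sign vectors of $(da(x)\xi)_{a\in\mathcal A}$ as $\xi$ ranges over $\R^n$. Remove a closed nowhere dense semialgebraic set from $X_0$ so that $\Sigma$ is constant on each connected component $W$. On $W$ we discard the constant members of $\mathcal A$. The others have nowhere vanishing differentials. Apply Lemma~\ref{paths} to $W$ and $\mathcal A$, and call the nonempty interiors of the pieces \textit{patches}. There are finitely many patches, and their union is dense in $X$.

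\smallskip
\textit{Claim.} Let $x,x'$ lie in one patch and let $(x,q)\in\Omega$. Suppose that $d_xg(x,q)$ is a positive multiple of $da(x)$, where $a\in\mathcal A$. If $g(x',q)>g(x,q)$, then $a(x')\geq a(x)$.
\smallskip

Suppose that $a(x')<a(x)$. Move $x'$ slightly so that $f(x')-f(x)$ has a nonzero sign $\epsilon_f$ for every $f\in\mathcal A$. There is a semialgebraic path $\gamma:[0,1]\to W$ from $x$ to $x'$ along which each $\epsilon_ff$ is nondecreasing. By Puiseux's theorem we may reparametrize it to be $C^1$.

We first make all these functions strictly increasing. For each $f$, there is a point of the path at which $\epsilon_f\,df(\dot\gamma)>0$, while the corresponding quantities for the other functions are nonnegative. Since $\Sigma$ is constant, a vector with the same signs exists at every point of $W$. Summing over $f$ gives, at every point of $W$, a vector $\xi$ with $\epsilon_f\,df(\xi)>0$ for all $f$. This condition on $\xi$ is open and convex. By a partition of unity and the Weierstrass theorem, there is a polynomial map $\xi(\tau)$ with $\epsilon_f\,df(\gamma(\tau))\xi(\tau)\geq2$ on $[0,1]$.

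There are then $r,C>0$ such that, for $0\leq\mu\leq r$, the point $z=\gamma(\tau)+\mu\xi(\tau)$ lies in $W$ and
\begin{align*}
\epsilon_f\,df(z)\xi\geq1,\qquad \epsilon_f\,df(z)(\dot\gamma+\mu\dot\xi)\geq-C\mu.
\end{align*}
Take $\mu(\tau)=\delta((1+\tau)^L-1)$ with an integer $L>2C$, so that $\dot\mu>C\mu$. For small $\delta>0$, every $\epsilon_ff$ has strictly positive derivative along the semialgebraic path $\tilde\gamma=\gamma+\mu\xi$. This path starts at $x$ and ends near $x'$.

Put $h_q(\tau)=g(\tilde\gamma(\tau),q)$. Then $h_q'(0)<0$, and $h_q(1)>h_q(0)$ if $\delta$ is small. So for all $q'$ near $q$, the function $h_{q'}$ attains its minimum in $(0,1)$. Let $E$ be the finite set of parameters given by Lemma~\ref{valley} for $\tilde\gamma$. By Lemma~\ref{rates}(i) and a dimension count, we can choose $q'$ near $q$ so that
\begin{align*}
E'=\{\tau:(\tilde\gamma(\tau),q')\notin\Omega\}
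\end{align*}
is finite and disjoint from $E$. Outside $E'$ the derivative of $h_{q'}$ is nonzero, by Lemma~\ref{rates}(iii). An interior minimum point therefore lies in $E'$. It is then a strict local minimum point, so it also lies in $E$. This contradiction proves the claim.

For each patch $P$ and each $a\in\mathcal A$, define
\begin{align*}
u(z)=\inf\{a(x'):x'\in P,\ x'\succ z\}\in[-\infty,\infty].
\end{align*}
This function is semialgebraic. It is upper semicontinuous because $\succ$ is open, and by regularity $z\succsim z'$ implies $u(z)\geq u(z')$.

Suppose that $z\not\succsim z'=(s,q_0)$. The set of $(x,q)$ with $x\succ z$ and $z'\succ[x]_q$ is open, and it contains $(z+t,q_0)$ for small $t>0$. So it contains some $(x,q)\in\Omega$ with $x$ in a patch $P$. Take $a$ as in Lemma~\ref{rates}(iii), and let $u$ correspond to $P$ and $a$. For small $t>0$ we have $u(z)\leq a(x-t)<a(x)$. On the other hand, every $x'\succ z'$ satisfies $g(x',q)>g(x,q)$, so the claim gives $u(z')\geq a(x)$. Hence $u(z)<u(z')$.

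Composing these functions with an increasing semialgebraic homeomorphism $[-\infty,\infty]\to[-1,1]$ completes the proof.
\end{proof}

\section{Continuity of the embedding}

Throughout the lemmas of this section we assume that functions $u_1,\dots,u_k$ as in Theorem~\ref{semi} are given. They may jump, and they need not be utilities. Smoothing them would destroy the exact equalities on which an embedding depends, so we work directly with the pairs at which such equalities are needed.

\begin{define}
Let $T$ be the closed semialgebraic set of pairs $(x,y)$ with $x\succsim y$ and $x\not\succ y$. For $c=(x,y)$ and $c'=(x',y')$ in $T$, write
\begin{align*}
c\weak c'\iff x\succsim y',\qquad c\strong c'\iff x\succ y'.
\end{align*}
A \textit{potential} on $C\subset T$ is a bounded function $b:C\to\R$ such that $c\weak c'$ implies $b(c)\geq b(c')$, and $c\strong c'$ implies $b(c)>b(c')$.
\end{define}

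The relation $\weak$ is closed and reflexive, but need not be transitive. The relation $\strong$ is open in $T\times T$. Sets with a potential play the part of the reversible sets of dimension theory~\cite{trotter}. The sets
\begin{align*}
C_i=\{(x,y)\in T:u_i(x)<u_i(y+t)\text{ for all }t>0\}
\end{align*}
cover $T$, since $x\not\succ y$ implies $x\not\succsim y+t$ for all $t>0$. On $C_i$ we have $u_i(x)=u_i(y)$ by upper semicontinuity. This common value is a potential on $C_i$, because $x\succ y'$ implies $x\succsim y'+t$ for some $t>0$. Our task is to pass from these sets to compact sets with continuous potentials. The reason is the following lemma.

\begin{lem}\label{extend}
If a compact set $C\subset T$ has a continuous potential $b$, then there is a continuous utility $v$ on $X$ with $v(x)=v(y)$ for all $(x,y)\in C$.
\end{lem}

\begin{proof}
Write $z\succsim^*z'$ if $z\succsim z'$, or if there are $c=(x,y)$ and $c'=(x',y')$ in $C$ with
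\begin{align*}
z\succsim y,\qquad b(c)\geq b(c'),\qquad x'\succsim z'.
\end{align*}
This relation is transitive because $b$ is a potential, and closed because $C$ is compact. The two points of a pair in $C$ are equivalent for it. If $z\succ z'$, then $z'\succsim^*z$ is impossible: it would give $c,c'$ with $b(c)\geq b(c')$ and $x'\succsim z\succ z'\succsim y$, that is, $c'\strong c$.

By Levin's theorem~\cite{levin}, every closed preorder on a locally compact second countable Hausdorff space admits a continuous function which weakly increases along the preorder and strictly increases along its strict part. Apply this to $\succsim^*$.
\end{proof}

Although $\weak$ need not be transitive, it is transitive through each point at short range.

\begin{lem}\label{contract}
There is a semialgebraic function $\delta:T\to(0,1]$ with the following property. If $c',c''\in T$ are at distance less than $\delta(c)$ from $c$, and $c'\weak c\weak c''$, then $c'\weak c''$.
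\end{lem}

\begin{proof}
Say that $c_1$ and $c_2$ \textit{cross} if $c_1\strong c_2\strong c_1$. A pairwise crossing family meets each $C_i$ at most once, so it has at most $k$ members. Fix $c=(x,y)$. Choose an open neighborhood $U$ of $c$ in $T$ for which the largest size $m$ of a pairwise crossing family in $U$ is least. Then no $c^*\in U$ crosses $c$. Otherwise the points of $U$ crossing $c^*$ would form a neighborhood of $c$. This neighborhood would contain a family of size $m$, and $c^*$ would enlarge it.

Now suppose that $c'\weak c\weak c''$ and $x'\not\succsim y''$, where $y''=(s,q)$. For small $t>0$, put $x^*=x'+t$ and $y^*=[x^*]_q$. Then $y''\succ y^*$, so $x^*\succ y$ and $x\succ y^*$. Thus $(x^*,y^*)\in T$ crosses $c$. By the continuity of $g$, this pair lies in $U$ if $c',c''$ are close enough to $c$ and $t$ is small. So a suitable radius exists at $c$, and the largest one in $(0,1]$ depends semialgebraically on $c$.
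\end{proof}

\begin{lem}\label{closed}
The set $T$ is a finite union of closed semialgebraic sets, each of which has a semialgebraic potential.
\end{lem}

\begin{proof}
We use ultrafilters in the Boolean algebra of semialgebraic subsets of $T$. By the compactness of the Stone space, it is enough to show that every such ultrafilter $\p$ has a closed member with a semialgebraic potential.

An ultrafilter is a \textit{specialization} of $\p$ if it contains every closed member of $\p$. We need one standard fact about the real spectrum \cite[Chapter~7]{bcr}. The specializations of $\p$ form a finite chain $\p=\p_0,\p_1,\dots,\p_r$, in which each term is a specialization of the earlier ones, and the least dimension of a member of $\p_j$ strictly decreases with $j$.

Call $(Z_0,\dots,Z_r)$ a \textit{system} if $Z_j\in\p_j$ and $Z_i\cap\cl Z_j=\emptyset$ for $i<j$. Systems exist, by the statement about dimensions. To \textit{shrink} $Z_j$ is to replace it by a subset which still belongs to $\p_j$. Shrinking preserves systems. By shrinking we can make $Z_j$ locally closed, and make any given semialgebraic function continuous on it.

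The union of a system contains a closed member of $\p$. Otherwise the closed members of $\p$ and the complement of the union would lie in a common ultrafilter, and this would be a specialization containing no $Z_j$. So it suffices to find a system with a semialgebraic potential on its union.

\smallskip
\textit{Step 1: descending paths.} Call a path $c(\tau)$, $0\leq\tau\leq1$, \textit{descending} if $c(\tau)\weak c(\sigma)$ whenever $\tau\leq\sigma$. We show that every system $(Z_j)$ can be shrunk to a system $(Z'_j)$ with the following property. For each $j$, if $c\weak c'$ and both points lie in $Z'_0\cup\dots\cup Z'_j$, then there is a descending path from $c$ to $c'$ in $Z_0\cup\dots\cup Z_j$.

Take a closed $F\in\p$ contained in $\bigcup Z_l$. Apply Lemma~\ref{paths} to $F$ and the following functions: the coordinates, the distances to the sets $Z_l$, and $u_i(x)$ and $u_i(y)$ for all $i$. Let $S$ be the piece which belongs to $\p$, and put $Z'_l=Z_l\cap\cl S$.

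Given $c=(x,y)$ and $c'=(x',y')$ as above, approximate them by points of $S$. Join the approximating points by paths $(x_m(\tau),y_m(\tau))$ in $F$ as in Lemma~\ref{paths}. The coordinates are monotone, so the lengths are bounded. After parametrizing proportionally to length, a subsequence converges uniformly to a path $(x(\tau),y(\tau))$ in $F$ from $c$ to $c'$. For $l>j$, the distance to $Z_l$ is monotone along this path and positive at both ends. So the path lies in $Z_0\cup\dots\cup Z_j$.

Fix $t>0$. Both $x\succ y'-t$ and $x'\succ y'-t$ hold, so for large $m$ the same is true of $x_m(0)$ and $x_m(1)$. By \eqref{multi} and the monotonicity of the $u_i$ along the path, $x_m(\tau)\succsim y'-t$ for all $\tau$. Passing to the limit in $m$ and $t$ gives $x(\tau)\succsim y(1)$. We also have $x(\tau)\succsim y(\tau)$. So for fixed $\tau$ and $t$, the point $x(\tau)+t$ is above both $y_m(\tau)$ and $y_m(1)$ for large $m$. By monotonicity again, $x(\tau)+t\succsim y_m(\sigma)$ for $\sigma\in[\tau,1]$. In the limit, $x(\tau)\succsim y(\sigma)$, as required.

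\smallskip
\textit{Step 2: the induction.} We construct a system with a semialgebraic potential on $Z_0\cup\dots\cup Z_j$ by induction on $j$. For $j=0$, take $Z_0$ inside some $C_i$. Suppose that $b$ is such a potential on $B=Z_0\cup\dots\cup Z_{j-1}$, and put $Y=Z_j$. Shrink $Y$ so that it lies in some $C_i$ and the function $\delta$ of Lemma~\ref{contract} is continuous on it. Note that $Y$ is closed relative to $B\cup Y$.

For a semialgebraic $S\subset T$, let $\In(S)$ be the set of $c\in T$ which are limits of points $c'\in S$ with $c'\weak c$. Define $\Out(S)$ in the same way with $c\weak c'$. There are three cases.

\smallskip
\textit{Case 1: $\In(S)\notin\p_j$ for some $S\in\p_{j-1}$.} Shrink so that $Z_{j-1}\subset S$ and $Y\cap\In(S)=\emptyset$. There is a semialgebraic $\rho:Y\to(0,1]$ such that no $c'\in Z_{j-1}$ with $|c'-c|\leq\rho(c)$ satisfies $c'\weak c$. Shrink $Y$ so that it is locally closed and $\rho$ is continuous. Then decrease $\rho$ so that $\rho(c)\leq\dist(c,\cl Y\setminus Y)$. The set
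\begin{align*}
V=\cl Y\cup\{c'\in T:c'\weak c\text{ and }|c'-c|\leq\rho(c)\text{ for some }c\in Y\}
\end{align*}
is closed and misses $Z_{j-1}$. So $V\notin\p_{j-1}$, and therefore $V\notin\p_i$ for all $i<j$. Remove $V$ from $Z_0,\dots,Z_{j-1}$. Now $Y\cap\In(B)=\emptyset$.

Shrink as in Step~1, obtaining $B'\subset B$ and $Y'\subset Y$. No $c'\in B'$ and $c\in Y'$ satisfy $c'\weak c$, because the first point in $Y$ of a descending path from $c'$ to $c$ would belong to $\In(B)$. So we extend $b$ from $B'$ to $Y'$ by the potential of $C_i$ plus a large constant.

\smallskip
\textit{Case 2: $\Out(S)\notin\p_j$ for some $S\in\p_{j-1}$.} This is symmetric to Case~1, with a large constant subtracted.

\smallskip
\textit{Case 3: $\In(S)$ and $\Out(S)$ belong to $\p_j$ for all $S\in\p_{j-1}$.} Shrink $Y$ so that it lies in $\In(B)\cap\Out(B)$. For $c\in Y$, put
\begin{align*}
\alpha(c)=\liminf_{c'\to c,\ c'\in B,\ c'\weak c}b(c'),\qquad
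\beta(c)=\limsup_{c'\to c,\ c'\in B,\ c\weak c'}b(c').
\end{align*}
By Lemma~\ref{contract}, for $c'\in B$ with $|c'-c|<\delta(c)$,
\begin{align}\label{local}
c'\weak c\implies b(c')\geq\beta(c),\qquad c\weak c'\implies\alpha(c)\geq b(c').
\end{align}
In particular $\alpha\geq\beta$. Shrink $Y$ so that $\alpha$ and $\beta$ are continuous, and either $\alpha=\beta$ or $\alpha>\beta$ throughout $Y$.

The second alternative is impossible. To see this, put $h=(\alpha+\beta)/2$, and choose a semialgebraic $\pi:Z_{j-1}\to Y$ with $|c'-\pi(c')|\leq2\dist(c',Y)$. Split $Z_{j-1}$ into
\begin{align*}
S^+=\{b\geq h\circ\pi\}\quad\text{and}\quad S^-=\{b<h\circ\pi\}.
\end{align*}
At a point of $Y\cap\Out(S^+)$ we would have $\beta\geq h$, and at a point of $Y\cap\In(S^-)$ we would have $\alpha\leq h$. So both sets are empty. But one of $S^+,S^-$ belongs to $\p_{j-1}$, which contradicts the hypothesis of this case.

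Extend $b$ to $Y$ by $b=\alpha=\beta$. Suppose that $c_1\weak c_2$ in $Y$, at distance less than both $\delta(c_1)$ and $\delta(c_2)$. If $c'\in B$ is close to $c_1$ and $c'\weak c_1$, then $c'\weak c_2$ by Lemma~\ref{contract}. So $b(c')\geq b(c_2)$ by \eqref{local}. Letting $c'\to c_1$ gives $b(c_1)\geq b(c_2)$.

Now consider a descending path in $B\cup Y$. By the last paragraph and \eqref{local}, every parameter $\tau$ has a neighborhood in which the earlier values of $b$ are at least $b(c(\tau))$ and the later ones are at most $b(c(\tau))$. Hence $b$ is nonincreasing along the path. After shrinking as in Step~1, therefore, $c_1\weak c_2$ implies $b(c_1)\geq b(c_2)$.

Finally, suppose that $c_1\strong c_2$. If $c_1\in Y$, replace it by a nearby point $c'\in B$ with $c_1\weak c'$. By \eqref{local}, this does not increase $b(c_1)$. If $c_2\in Y$, replace it likewise without decreasing $b(c_2)$. The relation $\strong$ persists because it is open. As $b$ is a potential on $B$, we get $b(c_1)>b(c_2)$. This completes the induction.
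\end{proof}

The potentials just found are continuous only on strata. The next lemma removes the jumps by cutting the set into shells and blocks and keeping alternate ones. This is the step at which we leave the semialgebraic category.

\begin{lem}\label{cut}
Let $C\subset T$ be compact, and let
\begin{align*}
C=F_0\supset F_1\supset\dots\supset F_r\supset F_{r+1}=\emptyset
\end{align*}
be closed sets. Suppose that $C$ has a potential $b$ whose restriction to each $F_j\setminus F_{j+1}$ is continuous. Then $C$ is a union of at most $9^r$ compact sets with continuous potentials.
\end{lem}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. We may assume that $Y=F_r$ is nonempty and that $0\leq b\leq1$. It suffices to cover $C$ by nine compact sets, each with a potential whose restrictions to $F_{r-1}$ and to $F_j\setminus F_{j+1}$, $j<r-1$, are continuous.

Extend $b|_Y$ to a continuous function $w$ on $C$. Put $\rho=\dist(\cdot,Y)$ and
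\begin{align*}
\eta(t)=t+\max\{w(c')-w(c):c,c'\in C,\ c\weak c',\ \rho(c)\leq t,\ \rho(c')\leq t\}.
\end{align*}
For $t>0$ this function is positive and increasing. By compactness it tends to $0$ with $t$. We will choose $t_0>t_1>\dots$ tending to $0$, starting with any $t_0>\max\rho$ and $t_1=t_0/2$. Put $\eta_m=\eta(t_m)$ and $A_m=\{c\in C:t_{m+1}\leq\rho(c)\leq t_m\}$.

Given $t_m$ and $t_{m+1}$, consider three conditions on $c\in A_m$:
\begin{itemize}
\item[$(-)$] $w(c')<w(c)-6\eta_m$ for all $c'\in Y$ with $c\weak c'$;
\item[$(+)$] $w(c')>w(c)+6\eta_m$ for all $c'\in Y$ with $c'\weak c$;
\item[$(0)$] $c\notin F_{r-1}$, or $|b(c)-w(c)|<7\eta_m$.
\end{itemize}
Each is an open condition on $A_m$. If $(0)$ fails, then one of the other two holds, because $b$ is a potential and $w=b$ on $Y$. So $A_m$ is a union of compact sets $A_m^-,A_m^+,A_m^0$ on which the respective conditions hold. By compactness we can choose $t_{m+2}<t_{m+1}/2$ so small that $6\eta_{m+2}\leq\eta_m$, and that $(\pm)$ still holds on $A_m^\pm$ when $Y$ is replaced by $\{\rho\leq t_{m+2}\}$.

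The first of our nine sets is $Y\cup\bigcup_mA_m^0$, with the potential $b$. Its restriction to the part of this set in $F_{r-1}$ is continuous, by $(0)$.

Next, for integers $l$, define the \textit{blocks}
\begin{align*}
D_{m,l}=\{c\in A_m^-:2l\eta_m\leq w(c)\leq(2l+2)\eta_m\}.
\end{align*}
Fix a parity for $m$ and a parity for $l$, and let $D$ be the union of $Y$ and the blocks with these parities. Then $D$ is compact, and its blocks are disjoint and relatively open. Define $b'=w$ on $Y$, and
\begin{align*}
b'=(2l-4+b)\eta_m\quad\text{on }D_{m,l}.
\end{align*}
On that block $w-6\eta_m\leq b'\leq w-3\eta_m$. Thus $b'$ is continuous at the points of $Y$, and it has the required continuity elsewhere.

It is a potential on $Y$ and on each block. For any other $c\weak c'$ in $D$, we check that $b'(c)>b'(c')$. There are three possibilities.
\begin{itemize}
\item $c\in D_{m,l}$ and $c'\in D_{m,l'}$ with $l\neq l'$. Since $w(c')\leq w(c)+\eta_m$, we have $l'\leq l-2$, and the inequality follows.
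\item $c\in A_m^-$ and $\rho(c')\leq t_{m+2}$. Then $b'(c')\leq w(c')<w(c)-6\eta_m\leq b'(c)$.
\item $c'\in A_m^-$ and $\rho(c)\leq t_{m+2}$. Then $b'(c')\leq w(c')-3\eta_m\leq w(c)-2\eta_m$, whereas $b'(c)\geq w(c)-6\eta_{m+2}\geq w(c)-\eta_m$.
\end{itemize}
So four sets cover $\bigcup_mA_m^-$. Reversing the relations and replacing $b,w$ by $1-b,1-w$ gives four more which cover $\bigcup_mA_m^+$.
\end{proof}

We can now prove the main theorem. Recall that the order dimension of $\succ$ is the least number of linear orders whose intersection is $\succ$.

\begin{thm}\label{main}
Let $\succ$ be a semialgebraic, continuous, monotone order on $\R^n$ which has a continuous embedding in some $\R^I$. The following are equivalent.
\begin{enumerate}[(a)]
\item There is a finite bound on the size of the standard examples in $\succ$.
\item There is no standard curve in $\succ$.
\item There is an embedding, not necessarily continuous, with fewer than continuum many coordinates.
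\item The order dimension of $\succ$ is finite.
\item The closure $\succsim$ is represented as in \eqref{multi} by finitely many bounded, upper semicontinuous, semialgebraic functions.
\item There is an integer $N$ with the following property. For every compact $K\subset\R^n$ there are continuous utilities $v_1,\dots,v_N$ on $\R^n$ such that, for all $x,y\in K$,
\begin{align*}
x\succ y&\iff v_i(x)>v_i(y)\ \text{ for all }i,\\
x\succsim y&\iff v_i(x)\geq v_i(y)\ \text{ for all }i.
\end{align*}
\end{enumerate}
\end{thm}

\begin{proof}
The order is regular by Lemma~\ref{basic}. Clearly (a) implies (b), and (b) implies (e) by Theorem~\ref{semi}.

Assume (e), and cover $T$ by $M$ closed sets as in Lemma~\ref{closed}. Let $F_0$ be one of them, with potential $b$. Let $F_{j+1}$ be the closure of the set of discontinuities of $b|_{F_j}$. The dimension drops at each step, so $F_{2n+1}=\emptyset$. By Lemma~\ref{cut}, every compact subset of $T$ is a union of at most $N=9^{2n}M$ compact sets with continuous potentials. Apply this to
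\begin{align*}
C=\{(x,[x]_q):x\in K,\text{ and }(s,q)\in K\text{ for some }s\},
\end{align*}
and let $v_1,\dots,v_N$ be the utilities given by Lemma~\ref{extend}. Being continuous, they weakly increase along $\succsim$. Let $x$ and $y=(s,q)$ lie in $K$. For some $i$ we have $v_i(x)=v_i([x]_q)$. If $x\not\succ y$, then $y\succsim[x]_q$, so $v_i(x)\leq v_i(y)$. If $x\not\succsim y$, then $y\succ[x]_q$, so $v_i(x)<v_i(y)$. This proves (f).

Assume (f). On a finite set, break the ties of each $v_i$ in two opposite ways. This gives $2N$ linear orders with intersection $\succ$. The dimension of a poset is at most $2N$ if this holds for all its finite subposets (see \cite[Theorem~1]{ok26}), so (d) follows. The argument \eqref{cycle}, applied to linear extensions, shows that (d) implies (a).

Finally, applying (f) to an increasing sequence of balls which exhausts $\R^n$ gives a countable embedding, so (f) implies (c). By \eqref{cycle}, (c) implies (b).
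\end{proof}

\section{Some consequences of the main theorem}

In the first three corollaries, $\succ$ satisfies the hypotheses of Theorem~\ref{main}.

\begin{cor}\label{count}
Exactly one of the following holds.
\begin{enumerate}[(i)]
\item The order dimension is finite, and $\succ$ has a continuous embedding with countably many coordinates.
\item The least number of coordinates in an embedding is the continuum, whether or not continuity is required.
\end{enumerate}
Given a formula with rational coefficients which defines $\succ$, one can decide which case occurs.
\end{cor}

\begin{proof}
The dichotomy follows from Theorem~\ref{main}, the last paragraph of its proof, and Lemma~\ref{basic}. For each $m$, consider two statements: that there is no standard example of size $m$, and that there is a standard curve whose graph is defined by sign conditions on at most $m$ polynomials of degree at most $m$. Both are first-order sentences about the real field, so both can be decided by Tarski's theorem. Test them for $m=1,2,\dots$ until one is true. The test stops because (a) and (b) are equivalent.
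\end{proof}

The last section of~\cite{carr} asks for embeddings in the Pareto order. For the strict part of $\succsim$, this amounts to a representation as in \eqref{multi}. The same criterion governs its finiteness.

\begin{cor}
The preorder $\succsim$ is represented by finitely many real functions, with no regularity required of them, if and only if the conditions of Theorem~\ref{main} hold.
\end{cor}

\begin{proof}
One direction is (e). For the other, take a finite standard example. For small $t>0$ we have $x_\alpha\succsim y_\beta+t$ if and only if $\alpha\neq\beta$. Each $\alpha$ needs a function with $u(x_\alpha)<u(y_\alpha+t)$, and as in \eqref{cycle} no function serves two indices. So (a) holds.
\end{proof}

Call $\succ$ \textit{quasi-linear} if it is invariant under translation by multiples of $e$. For such orders the restriction to compact sets is unnecessary, and the utilities can be given the expected form.

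\begin{cor}\label{quasi}
If $\succ$ is quasi-linear, then the conditions of Theorem~\ref{main} hold if and only if there are finitely many continuous semialgebraic functions $f_i$ on $\R^{n-1}$ such that, on all of $\R^n$,
\begin{align*}
(t,p)\succ(s,q)\quad\iff\quad t+f_i(p)>s+f_i(q)\ \text{ for all }i.
\end{align*}
\end{cor}

\begin{proof}
Such a representation gives (c). Conversely, assume (e). By invariance, $g((t,p),q)=t-d(p,q)$, where $d$ is continuous and vanishes on the diagonal. For each $(p,q)$ there is an $i$ such that $C_i$ contains the pair $((s+d(p,q),p),(s,q))$ for all large $s$. Say that this $i$ \textit{serves} $(p,q)$.

By monotonicity, $\ell_i=\sup_tu_i(t,p)$ does not depend on $p$. If it is attained for one $p$, then it is attained for all $p$, and $i$ serves no pair. Discard such $i$. For the remaining $i$, the semialgebraic function $u_i(\cdot,p)$ is eventually continuous and strictly increasing. So for $\tau<\ell_i$ close enough to $\ell_i$, depending on $p$, there is a unique $t_\tau(p)$ with $u_i(t_\tau(p),p)=\tau$.

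By \eqref{multi} we have $t_\tau(p)-t_\tau(q)\leq d(p,q)$. If $i$ serves $(p,q)$, then equality holds for $\tau$ near $\ell_i$. The function $\tau\mapsto t_\tau(0)-t_\tau(p)$ is bounded and semialgebraic, so it has a limit $f_i(p)$ as $\tau\to\ell_i$. The $f_i$ are semialgebraic and satisfy
\begin{align*}
d(p,q)=\max_i\,\bigl(f_i(q)-f_i(p)\bigr).
\end{align*}
This gives the representation, and also the continuity of the $f_i$.
\end{proof}

This has a purely metric form. Call a square matrix \textit{tropically nonsingular} if exactly one permutation maximizes the sum of the selected entries. For arbitrary matrices, a bound on the size of such submatrices does not bound the number of terms in a max-plus factorization~\cite{dss}.

\begin{cor}
A continuous semialgebraic metric $d$ on $\R^m$ embeds isometrically in $\ell_\infty^N$ for some finite $N$ if and only if there is a $k$ such that no $k\times k$ matrix $(d(p_i,q_j))$ is tropically nonsingular.
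\end{cor}

\begin{proof}
The order on $\R^{1+m}$ given by $t-s>d(p,q)$ is semialgebraic, continuous, monotone, regular and quasi-linear. A standard example of size $k$ satisfies $t_i-s_i\leq d(p_i,q_i)$, and $t_i-s_j>d(p_i,q_j)$ for $i\neq j$. Summing over the indices moved by a permutation shows that the identity is the unique maximizer. So the stated condition implies (a). By Corollary~\ref{quasi} and the symmetry of $d$, we get $d(p,q)=\max_i|f_i(p)-f_i(q)|$.

Conversely, suppose that $d$ embeds in $\ell_\infty^N$ and $k>2N$. Two of the entries selected by a maximizing permutation are realized by the same signed coordinate. Exchanging their columns does not decrease the sum.
\end{proof}

\section{The question of the hypotheses}

We close with three examples. The first shows that the existence of some continuous embedding has to be assumed.

\begin{ex}\label{irregular}
On $\R^2$, let $x\succ y$ if $x$ exceeds $y$ in both coordinates, or if $x_1>0>y_1$. This is a semialgebraic, continuous, monotone order. We have $(1,1)\succ(0,0)\succsim(0,2)$, but not $(1,1)\succ(0,2)$. So there is no continuous embedding, even on the square $[-2,2]^2$. In particular, Theorem~1 and Corollary~1 of~\cite{carr} do not hold as stated.
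\end{ex}

The second shows that monotonicity cannot be dropped from Theorem~\ref{main}.

\begin{ex}
On $\R^2$, let $x\succ y$ if $\min(x_1,x_2)>\max(y_1,y_2)$. This order is semialgebraic, continuous and regular. It is embedded by the continuous utilities. Indeed, if $x\not\succ y$, choose an interval $J$ joining $\min(x_1,x_2)$ to $\max(y_1,y_2)$, a point $a\in J$, and the function
\begin{align*}
v(z)=\max\{\min(z_1,z_2)-a,0\}+\min\{\max(z_1,z_2)-a,0\}.
\end{align*}
Then $v$ is a continuous utility and $v(x)\leq0\leq v(y)$. The order contains no standard example of size $2$. But it contains every finite interval order, so its order dimension is infinite~\cite{brt}.
\end{ex}

The last example shows that in (f) one cannot take $K=\R^n$. Thus the word ``countably'' in Corollary~\ref{count} cannot be replaced by ``finitely''.

\begin{ex}
On $\R^2$, put $w(p)=1+\max(p,0)^2$ and
\begin{align*}
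u_2(t,p)=\frac{t-2|p|}{w(p)},\qquad u_3(t,p)=\frac{t+2|p|}{w(-p)}.
\end{align*}
Put $u_1(0,0)=0$, and elsewhere
\begin{align*}
u_1(t,p)=\begin{cases}t-|p|+1&t\geq|p|,\\ t/|p|&|t|<|p|,\\ t+|p|-1&t\leq-|p|.\end{cases}
\end{align*}
Let $x\succ y$ if $u_i(x)>u_i(y)$ for $i=1,2,3$. Each $u_i$ strictly increases in $t$ and tends to $\pm\infty$ with $t$, so the order is monotone.

The only discontinuity is that of $u_1$ at the origin, where its limit values lie in $[-1,1]$. Away from the origin, $u_2\geq0$ implies $u_1>1$, and $u_3\leq0$ implies $u_1<-1$. It follows that $\succ$ is open, and that the relation given by the three weak inequalities is closed. That relation is therefore $\succsim$, and $\succ$ is regular. So Theorem~\ref{main} applies, and its conditions hold by (c).

Suppose that $v_1,\dots,v_N$ is a continuous embedding of the whole plane. For $|\tau|<1$ and positive integers $m$, put $x_{\tau,m}=(\tau m,m)$ and $y_{\tau,m}=(\tau m,-m)$. Direct computation shows that $(x_{\tau,m},y_{\tau,m'})\in T$ for all $m,m'$. So some $v_i$ takes the same value at the two points. It also shows that for each $\epsilon>0$ and all large $m$,
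\begin{align}\label{pinch}
x_{\tau,m}\succ(-\epsilon,0)\quad\text{and}\quad(\epsilon,0)\succ y_{\tau,m}.
\end{align}
Fix $N+1$ values of $\tau$. By Ramsey's theorem there is an infinite set $H$ such that, for each of these values, a single $i$ works for all $m<m'$ in $H$. Two values $\tau<\tau'$ share the same $i$.

For each of these two values, $v_i(x_{\tau,m})$ is independent of $m\in H$ and equals $v_i(y_{\tau,m'})$ for large $m'\in H$. By \eqref{pinch} and continuity, this number is $v_i(0,0)$. Hence $v_i(x_{\tau,m})=v_i(x_{\tau',m})$, which contradicts $x_{\tau',m}\succ x_{\tau,m}$.
\end{ex}

\end{document}
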